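\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{url}

\begin{document}

\mainmatter

\title{Counting Steals in Complete Trees by Counting Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting Steals in Complete Trees by Counting Digits}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
Leiserson, Schardl, and Suksompong proved that in their tree model of work stealing, if one of $n+1$ processors starts with a complete $k$-ary tree of height $h$ and the others start idle, then the maximum number of steals is $\sum_{i=1}^n(k-1)^i\binom{h}{i}$. We give a short proof of this theorem, including its general form for almost complete $k$-ary trees. Whenever a processor discards its tree, the total number of leaves left in the system drops to a new integer with at most $n$ nonzero digits in base $k$. The formula counts these integers.
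\end{abstract}

\section{Introduction}

In a \textit{work-stealing} scheduler, a processor that runs out of work takes some from another processor. Steals are the occasions on which work moves, so their number is a basic measure of scheduling overhead. Blumofe and Leiserson \cite{BlumofeLe99} analyzed a randomized scheduler of this kind and bounded its expected running time and communication for fully strict computations.

The worst case was studied by Leiserson, Schardl, and Suksompong \cite{LeisersonScSu16} (see also \cite{Suksompong14}), who model the work of a processor as a rooted tree. Their main theorem \cite[Theorem 3]{LeisersonScSu16} gives the exact maximum number of steals when one processor starts with a complete or almost complete $k$-ary tree and $n$ further processors start idle.\footnote{The abstract of \cite{LeisersonScSu16} speaks of $n$ processors in all. We follow its Definition 1 and Theorem 3, which use $n+1$. This is the correct count, as a lone processor cannot steal.} Their proof first obtains a recurrence for binary trees by rearranging an arbitrary execution, and then transforms $k$-ary trees into binary ones. It next checks that the proposed formula agrees on two descriptions of the same tree. Finally, it verifies the formula by an induction that evaluates and compares the two branches of the recurrence.

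This paper proves the same theorem by following a single number, the total number of leaves not yet discarded. Every tree that arises has a leaf count with one nonzero digit in base $k$. Just after a discard there are at most $n$ trees, so the total has at most $n$ nonzero digits, and it never returns to an earlier value. This gives the upper bound with no recurrence, rearrangement, tree transformation, or binomial identity. For the matching lower bound we use the greedy strategy of \cite{LeisersonScSu16}, whose analysis now amounts to removing a leading digit.

Two other lines of work are close to ours. The observation that a few powers of two have a sum with few binary ones is a familiar reason why the game 2048 must end; see Eppstein \cite{Eppstein18}. Our upper bound applies this invariant, in base $k$, to a process that splits rather than merges. Also, the same binomial sums bound the number of leaves in trees of bounded rank or dimension, as shown by Ehrenfeucht and Haussler \cite{EhrenfeuchtHa89} and Bhaskar \cite{Bhaskar21} for binary trees and by Walker \cite{Walker22} for higher arity. Those bounds are proved by induction, and Walker notes that his is attained by the words with few nonzero letters. Our proofs rely on none of the cited results.

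Section \ref{sec:setting} describes the model, and Section \ref{sec:notation} fixes notation. Section \ref{sec:one} proves the main theorem. Section \ref{sec:many}, which is not needed for the main theorem, uses the digit count to shorten the analysis of several almost complete $k$-ary starting trees with a common $k$. Section \ref{sec:conclusion} closes with two questions.

\section{Setting}
\label{sec:setting}

We work in the model of \cite{LeisersonScSu16}. Each of $P$ processors holds at most one tree. Trees are rooted and ordered, and no node has exactly one child. To \textit{split} a tree with more than one node is to detach the rightmost subtree of the root, and then to delete the root if it has only one child left. A split produces two trees and preserves the total number of leaves. In a \textit{steal}, a processor discards its own tree, if it has one, splits the tree of another processor, and takes the detached part. An \textit{execution} is a sequence of steals.

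It is convenient to separate the two halves of a steal. A \textit{play} on $P$ processors starts from the initial trees, ends with no trees, and consists of moves of two kinds:
\begin{enumerate}
\item Discard a tree.
\item Split a tree, provided that at most $P$ trees are present afterwards.
\end{enumerate}
The maximum number of steals in an execution equals the maximum number of splits in a play. Indeed, an execution becomes a play if we discard the remaining trees one by one at the end. Conversely, at each split of a play some processor holds no tree that is still in play. We let that processor perform the steal, postponing the actual discard of its old tree until this moment.

\section{Notation}
\label{sec:notation}

Fix an integer $k\geq 2$ for the rest of the paper.

\subsection*{Digits}

For an integer $x\geq 0$, let $w(x)$ be the number of nonzero digits of $x$ in base $k$. For integers $N\geq 1$ and $n\geq 0$, let
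\[ D(N,n)=\bigl|\{x : 0\leq x<N,\ w(x)\leq n\}\bigr|. \]
As usual, $\binom{h}{i}=0$ for $i>h$, and empty sums are zero.

\subsection*{Trees}

Let $\Phi(T,n)$ be the maximum number of steals on $n+1$ processors when one of them starts with the tree $T$ and the others start with nothing.

The integers $N$ with $w(N)=1$ are those of the form $N=bk^h$ with $1\leq b\leq k-1$ and $h\geq 0$. For each of them there is an \textit{almost complete} tree $A(N)$ with $N$ leaves, called $\mathit{ACT}(b,k,h)$ in \cite{LeisersonScSu16}. If $b=1$, it is the complete $k$-ary tree of height $h$. If $b\geq 2$, it consists of a root with $b$ such trees as its subtrees.

When $N>1$, the root of $A(N)$ has $c$ subtrees equal to $A(k^j)$, where $2\leq c\leq k$ and $N=ck^j$. Hence
\begin{equation}\label{eq:split}
A(ck^j)\quad\text{splits into}\quad A\bigl((c-1)k^j\bigr)\quad\text{and}\quad A(k^j).
\end{equation}
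In particular, every tree that arises from $A(N)$ is almost complete, so its number of leaves has exactly one nonzero digit.

\section{Almost Complete Tree and One Starting Processor}
\label{sec:one}

In this section, we prove the main theorem. We record one fact about addition, and then count the discards in a play in place of its splits.

\subsection*{Carries}

\begin{lemma}
\label{lem:carry}
If $x$ is a sum of at most $n$ integers with one nonzero digit each, then $w(x)\leq n$.
\end{lemma}

\begin{proof}
It suffices to show that adding $dk^i$, where $1\leq d\leq k-1$, makes at most one zero digit nonzero. If the digit in position $i$ is zero, no other digit changes. If it is nonzero, then a zero digit can change only by receiving a carry, and the carry stops there. \qed
\end{proof}

\subsection*{Formula}

Consider the following play with $k=2$, $N=8$, and three processors. Each tree is shown by its number of leaves. A plain arrow is a split, and a labeled arrow is a discard, labeled with the number of leaves that remain.
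\begin{align*}
(8)&\to(4,4)\to(4,2,2)\xrightarrow{6}(4,2)\to(4,1,1)\xrightarrow{5}(4,1)\xrightarrow{4}(4)\\
&\to(2,2)\to(2,1,1)\xrightarrow{3}(2,1)\xrightarrow{2}(2)\to(1,1)\xrightarrow{1}(1)\xrightarrow{0}()
\end{align*}
The only integer below $8$ that is not a label is $7$, whose three binary ones cannot be supplied by two trees. The theorem says that this is the only kind of obstruction.

\begin{theorem}
\label{thm:main}
Let $N=bk^h$, where $k\geq 2$, $h\geq 0$, and $1\leq b\leq k-1$. For every $n\geq 0$,
\[
\Phi(A(N),n)=D(N,n)-1=\sum_{i=1}^n(k-1)^i\binom{h}{i}+(b-1)\sum_{i=0}^{n-1}(k-1)^i\binom{h}{i}.
\]
\end{theorem}

\begin{proof}
A play from $A(N)$ begins with one tree and ends with none, so it has one more discard than it has splits. For the first equality, we must therefore show that the maximum number of discards on $n+1$ processors is $D(N,n)$.

\smallskip
\textit{Upper bound.} After each discard, write down the total number $x$ of remaining leaves. At that moment there are at most $n$ trees, and the leaf count of each has one nonzero digit. Thus $w(x)\leq n$ by Lemma \ref{lem:carry}. Splits preserve the total and discards decrease it, so the numbers written down are distinct and less than $N$. There are at most $D(N,n)$ of them.

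\smallskip
\textit{Lower bound.} We use induction on $N$. If $N=1$ or $n=0$, then $D(N,n)=1$, and we simply discard the tree. Otherwise, split it as in \eqref{eq:split}. Set $A((c-1)k^j)$ aside on one processor, and play out $A(k^j)$ on the other $n$. Then play out $A((c-1)k^j)$ on all $n+1$. This yields
\[ D(k^j,n-1)+D\bigl((c-1)k^j,n\bigr)=D(N,n) \]
discards. The equality holds because the integers from $(c-1)k^j$ to $N-1$ are obtained by placing the nonzero digit $c-1$ in position $j$ of an integer below $k^j$.

\smallskip
\textit{The count.} There are $(k-1)^i\binom{h}{i}$ strings of $h$ digits with exactly $i$ nonzero digits. An integer below $bk^h$ is such a string preceded by one of $0,1,\ldots,b-1$. It is counted by $D(N,n)$ when the preceding digit is $0$ and $i\leq n$, or when that digit is one of the other $b-1$ values and $i\leq n-1$. Omitting the integer $0$ gives the second equality. \qed
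\end{proof}

Taking $b=1$ gives the maximum $\sum_{i=1}^n(k-1)^i\binom{h}{i}$ for the complete $k$-ary tree of height $h$.

\section{Multiple Starting Processors}
\label{sec:many}

In this section, we let every processor start with work. Write $\Phi(T_1,\ldots,T_P)$ for the maximum number of steals on $P$ processors that start with $T_1,\ldots,T_P$. An idle processor is regarded as holding an empty tree, for which $\Phi(T,n)=0$.

\subsection*{Arbitrary Trees}

The reduction to single trees is \cite[Theorem 4]{LeisersonScSu16}. The idea of ordering the trees by when they finish is also taken from there, and we include the argument for completeness.

\begin{lemma}
\label{lem:order}
For any trees $T_1,\ldots,T_P$ of the model, possibly empty,
\[ \Phi(T_1,\ldots,T_P)=\max_\sigma\sum_{j=1}^P\Phi(T_{\sigma(j)},j-1), \]
where $\sigma$ ranges over the permutations of $\{1,\ldots,P\}$.
\end{lemma}

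\begin{proof}
For any $\sigma$, we attain the sum by playing out $T_{\sigma(1)},T_{\sigma(2)},\ldots$ in turn, since $j$ processors are available for $T_{\sigma(j)}$. Conversely, given a play, let $\sigma$ list the empty trees first and then the others in the order in which their last pieces are discarded. While a piece of $T_{\sigma(j)}$ is present, so is a piece of each of the $P-j$ later trees. The moves on pieces of $T_{\sigma(j)}$ therefore form a play on $j$ processors, and at most $\Phi(T_{\sigma(j)},j-1)$ of them are splits. \qed
\end{proof}

\subsection*{Almost Complete Trees}

Which order is best? For almost complete trees with a common $k$, it is the order of increasing size \cite[Theorem 5]{LeisersonScSu16}. The original proof is an exchange argument with two cases of binomial estimates. With Theorem \ref{thm:main} in hand, we can consider one integer at a time.

\begin{theorem}
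\label{thm:many}
Let $N_1\leq\cdots\leq N_P$ be positive integers with one nonzero digit each in base $k$. Then
\[ \Phi(A(N_1),\ldots,A(N_P))=\sum_{j=1}^P\Phi(A(N_j),j-1). \]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:order} and Theorem \ref{thm:main}, it suffices to show that the identity permutation maximizes
\[
\sum_{j=1}^P D(N_{\sigma(j)},j-1)=\sum_{x\geq 0}\bigl|\{j: j>w(x)\}\cap\{j: N_{\sigma(j)}>x\}\bigr|,
\]
where $j$ ranges over $\{1,\ldots,P\}$. For each $x$, the sizes of the two sets do not depend on $\sigma$. When $\sigma$ is the identity, both sets are final segments of $\{1,\ldots,P\}$. One then contains the other, so their intersection is as large as possible. \qed
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that the worst-case number of steals from an almost complete $k$-ary tree with $N$ leaves, on $n+1$ processors, is the number of positive integers below $N$ with at most $n$ nonzero digits in base $k$. The digit argument depends on the shape of these trees. For arbitrary trees, the maximum can be computed by the dynamic program of \cite{LeisersonScSu16}, which we have not sought to improve. We end with two questions:

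\begin{itemize}
\item For which other families of trees does counting the possible totals of remaining leaves give the exact maximum?
\item Is there a similar count when a thief takes half of the subtrees of the root instead of one?
\end{itemize}

\end{document}
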